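# How Far Must a Rotated Filter Overflow? Minimal Stencils for Exact Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant convolutions based on partial differential operators (PDOs) rotate a filter by an exact linear action of the orthogonal group. This action agrees with moving the pixels whenever the rotation preserves the grid. The price is a larger stencil: a $3\times3$ filter overflows to $5\times5$, and in $n$ dimensions side $3$ grows to side $2n+1$.

We determine how much overflow is forced by these two properties. For side $3$, the least possible side is exactly $2\lfloor\sqrt n\rfloor+1$ in every dimension. For side $2m+1$, it is $2\lfloor\sqrt{mn}\rfloor+1$ once $n$ is large. In dimensions two and three, no filter of odd side needs to overflow. In general, the odd side $k$ needed to avoid overflow is exponential: $k\ge c\cdot1.05^n$ is necessary and $k\ge C^n$ is sufficient.

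## 1 Introduction

A rotation equivariant convolutional neural network (CNN) applies each learned filter in many orientations. For symmetries of the grid, the rotated filter is obtained by permuting its entries (Cohen & Welling, 2016). Other rotations require a choice.

Shen et al. (2020) made this choice through PDOs. Their PDO-eConvs read a $3\times3$ filter as a combination of nine derivatives, rotate the derivatives, and discretize again. Rotations then compose exactly, and grid symmetries still permute the entries. However, the rotated filter occupies $5\times5$ pixels. The authors explain this geometrically: a rotated $3\times3$ mask fits into a square of side $3\sqrt2\le5$.

For a filter of side $k$ in $n$ dimensions, the construction and the explanation disagree. Rotating $\prod_i\partial_i^{k-1}$ creates $\partial_1^{n(k-1)}$, which needs side $n(k-1)+1$, whereas geometry suggests about $k\sqrt n$. It is not even clear that any overflow is needed. We therefore ask for the least side $K(n,k)$ that *any* exact linear action extending the grid symmetries can achieve.

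This paper contributes the following.

- We prove $K(n,3)=2\lfloor\sqrt n\rfloor+1$ for all $n$. We also prove $K(n,2m+1)=2\lfloor\sqrt{mn}\rfloor+1$ for each $m$ and all large $n$.
- We show that the threshold on odd $k$ for $K(n,k)=k$ is $e^{\Theta(n)}$, although every odd $k$ works for $n\le3$.
- Each construction of side $K$ is exact on polynomial images of degree less than $K$. The lower bounds assume no accuracy at all.

## 2 Prior and Related Work

### 2.1 Equivariant CNNs and Rotations of Pixel Arrays

Cohen & Welling (2017) decomposed planar filter spaces under the grid symmetries. Jenner & Weiler (2022) classified steerable PDOs, and Shen et al. (2022) developed them for volumes. Fu et al. (2024) bounded the equivariance error of whole networks. These works analyze chosen discretizations, while we optimize over all exact actions.

The closest constructions come from discrete optics. Vicent & Wolf (2008) rotate square arrays unitarily, using finite oscillator modes whose upper half mirrors the lower half. We borrow this mirroring, and the planar case of Theorem 1 is their decomposition in another basis. Krötzsch et al. (2014) built unitary rotations of higher-dimensional arrays from the planar ones, and Urzúa & Wolf (2022) rotated volumes through oscillator multiplets. To our knowledge, neither an obstruction nor a minimal stencil size was known.

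### 2.2 The Relationship between Finite and Continuous Groups

Under the grid symmetries, the filter space of side $2n+1$ is the type $B$ parking space of Armstrong et al. (2015). Extensions of parking spaces to larger finite groups were studied by Berget & Rhoades (2014) and Adams et al. (2026). Assaf & Speyer (2020) and Orellana & Zabrocki (2021) expressed symmetric group characters as *signed* sums of restricted characters of $GL_n$. Our Lemma 4 is in that spirit, but we ultimately need nonnegative coefficients. The exponential obstruction uses the linear programming method on spheres, as in Bachoc et al. (2009).

## 3 Mathematical Framework

### 3.1 Prior Knowledge

**Filters.** Throughout, $n\ge2$, $k=2m+1\ge3$, $K=2M+1\ge k$ and $D=mn$. Let $F_k$ be the space of real functions on $\{-m,\dots,m\}^n$. Padding with zeros gives $F_k\subseteq F_K$. The group $B_n\subset O(n)$ of signed permutation matrices acts by $(g\cdot w)(z)=w(g^{-1}z)$. We write $X\le Y$ if $X$ embeds in $Y$ as a representation of $B_n$.

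**Polynomials.** Let $S^d$ be the homogeneous polynomials of degree $d$, and $P_d$ the polynomials of degree at most $d$. Both are self-dual representations of $O(n)$. Let $W=\bigoplus_dW_d$ be the span of the monomials with all exponents less than $k$, graded by degree. Restriction to the grid identifies $W$ with $F_k$. Since $k-1$ is even, replacing each exponent $e$ by $k-1-e$ gives a $B_n$-isomorphism
$$W_d\cong W_{2D-d}.\tag{1}$$

**Representations of $O(n)$.** We use the following standard facts (Goodman & Wallach, 2009; Proctor, 1994). Write $\ell(\lambda)$ for the number of rows of a partition $\lambda$.

- The complex irreducible representations $U_\lambda$ are indexed by the *admissible* partitions, whose first two columns have total length at most $n$. All are realizable over $\mathbb R$.
- $U_\lambda$ is the traceless part of the Schur module $\mathbb S_\lambda(\mathbb C^n)$.
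- Its restriction to $O(n-1)$ is the sum of the $U_\mu$ such that $\mu$ is admissible for $n-1$ and $\lambda/\mu$ is a horizontal strip.
- $\mathbb S_\lambda(\mathbb C^n)$ is the space of polynomials in an $\ell(\lambda)\times n$ matrix that are highest weight vectors of weight $\lambda$ for the action on rows. They have degree $\lambda_i$ in row $i$.

**Representations of $B_n$.** The irreducibles have integer characters and are indexed by pairs $(\alpha,\beta)$ of partitions of total size $n$. For a Schur function $s_\gamma$, write $s_\gamma(x)=s_\gamma(1,x,x^2,\dots)$ and $s_\gamma[L]=s_\gamma(1^L)$. By Schur–Weyl duality (Macdonald, 1995, I, Appendix B):

- the multiplicity of $(\alpha,\beta)$ in $F_K$ is $s_\alpha[M+1]s_\beta[M]$;
- its multiplicity in $S^d$ is the coefficient of $x^{(d-|\beta|)/2}$ in $s_\alpha(x)s_\beta(x)$.

Let $h_{ij}$ be the hook lengths of $\gamma$, and put $\nu(\gamma)=\sum_{(i,j)\in\gamma}(i-1)$ and $(x)_p=\prod_{j=1}^p(1-x^j)$. Then
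$$s_\gamma(x)=x^{\nu(\gamma)}\prod_{(i,j)\in\gamma}\frac1{1-x^{h_{ij}}},\qquad s_\gamma[L]=\prod_{(i,j)\in\gamma}\frac{L+j-i}{h_{ij}},\tag{2}$$
and $(x)_{|\gamma|}s_\gamma(x)$ is a polynomial with nonnegative coefficients (Stanley, 1999, §§7.19, 7.21).

### 3.2 Steerings

**Definition.** A *steering of size $K$* of $F_k$ is a subspace $F_k\subseteq E\subseteq F_K$ with a continuous representation $\rho$ of $O(n)$ on $E$, such that $\rho(g)w=g\cdot w$ for $g\in B_n$. The least such odd $K$ is $K(n,k)$. A steering is *accurate* if
$$\sum_z(\rho(A)w)(z)\,p(z)=\sum_zw(z)\,p(Az)\qquad(A\in O(n),\ w\in E,\ p\in P_{K-1}).$$

For an accurate steering, a fixed filter $w$, a smooth image $f$ and mesh size $h$, Taylor's formula gives the equivariance estimate
$$\sum_z(\rho(A)w)(z)f(x+hA^{-1}z)=\sum_zw(z)f(x+hz)+O(h^K).$$

**Lemma 1.** *Suppose that a representation $U$ of $O(n)$ contains $P_{K-1}$, and that $W+P_{K-1}\le U\le F_K$. Then $F_k$ has an accurate steering of size $K$.*

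*Proof.* The moment map $F_K\to P_{K-1}^*$ sends $w$ to $p\mapsto\sum_zw(z)p(z)$. It is $B_n$-equivariant and onto. The image of $F_k$ is dual to the space of restrictions of $P_{K-1}$ to the small grid. That space is isomorphic to $W\cap P_{K-1}$, because reducing exponents on the grid does not raise the degree.

By complete reducibility, we can therefore enlarge $F_k$ to a copy of $W+P_{K-1}$ on which the moment map is onto, and then to a copy $E$ of $U$. Split $E=E_1\oplus E_2$ over $B_n$, where $E_2$ is the kernel of the moment map. Transport to $E_1$ the action of $O(n)$ on $P_{K-1}^*$, and to $E_2$ its action on $U/P_{K-1}$. ∎

## 4 Minimal Stencils

### 4.1 Two and Three Dimensions

**Theorem 1.** *For $n\le3$, every $F_k$ has an accurate steering of size $k$.*

*Proof.* We have $W_d=S^d$ for $d<k$. By Lemma 1, it suffices to extend each remaining $W_d$ to $O(n)$. For $n=2$, this follows from (1).

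For $n=3$, the element $-I$ acts on $W_d$ as a scalar. So it suffices to extend from the rotation group of the cube to $SO(3)$. In the usual notation for the irreducibles of the former, the harmonics of degrees $0,1,2,3$ restrict to
$$\mathsf A_1,\qquad\mathsf T_1,\qquad\mathsf E+\mathsf T_2,\qquad\mathsf A_2+\mathsf T_1+\mathsf T_2.$$
Let $a_2,e,t_1,t_2$ be the corresponding multiplicities in $W_d$. An extension exists if $t_2=e+a_2$ and $t_1\ge a_2$.

In every dimension, a computation on each cycle of $g\in B_n$ gives
$$\sum_d\chi_{W_d}(g)q^d=\frac{\det(I-q^kg)}{\det(I-qg)}.\tag{3}$$
Thus the two classes of half-turns of the cube have equal traces. By the character table, this says $t_2=e+a_2$.

For the inequality, we count triples of exponents in $[0,k-1]$ with sum $d$.

- For odd $d$, $a_2$ counts the odd triples $a\le b\le c$, and $t_1$ counts unordered pairs of even exponents together with one odd exponent. The map $(a,b,c)\mapsto(\{a-1,c+1\},b)$ is an injection.
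- For even $d$, $a_2$ counts the even triples $a<b<c$, and $t_1$ counts unordered pairs of distinct odd exponents together with one even exponent. The map $(a,b,c)\mapsto(\{a+1,c-1\},b)$ is an injection. ∎

### 4.2 Alternating Vectors

Call a nonzero vector *$r$-alternating* if $B_r$, acting on the first $r$ coordinates, multiplies it by the determinant. If $M<r$, then $F_K$ has no such vector, because every grid point is fixed by a reflection in $B_r$. Representations of $O(n)$, however, can rarely avoid them.

**Lemma 2.** *$U_\lambda$ has an $r$-alternating vector in each of these cases:*

*(a) $\ell(\lambda)\ge r$;*

*(b) $n\ge r+2\ell(\lambda)$, and $\mathbb S_\mu(\mathbb C^r)$ has an $r$-alternating vector for some $\mu\subseteq\lambda$;*

*(c) $n\ge3r-2$ and $\sum_i\lfloor\sqrt{\lambda_i}\rfloor\ge r$.*

*Proof.* (a) Restrict from $O(n)$ to $O(r)$ one dimension at a time. If the diagram has several columns, remove the bottom cell of every column except the first. If it has one column, remove a cell only when admissibility requires it. The first column always has length at least $r$. We therefore end at $(1^r)$, the determinant of $O(r)$.

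(b) Put $\ell=\ell(\lambda)$. The module $\mathbb S_\lambda(\mathbb C^{r+\ell})$ is spanned by the subspaces $\mathbb S_\lambda(L)$ with $\dim L=\ell$. Every complex symmetric $\ell\times\ell$ matrix is the Gram matrix of $\ell$ vectors in $\mathbb C^\ell$. Hence each $L$ is the coordinate projection of an isotropic subspace $L'\subseteq\mathbb C^{r+2\ell}$.

Tensors on $L'$ are traceless, so $U_\lambda$ maps $O(r)$-equivariantly onto $\mathbb S_\lambda(\mathbb C^{r+\ell})$. The latter contains $\mathbb S_\mu(\mathbb C^r)\otimes\mathbb S_{\lambda/\mu}(\mathbb C^\ell)$, whose second factor is nonzero.

(c) By (a), assume $\ell(\lambda)<r$. Choose a partition $(r_i)$ of $r$ with $r_i^2\le\lambda_i$, and put $c_t=\#\{i:r_i\ge t\}$. Divide the $r$ columns of a matrix into groups of sizes $c_1,c_2,\dots$. Let $\Delta_t$ be the minor on the first $c_t$ rows and the $t$-th group.

The product $\prod_t\Delta_t^{2t-1}$ is a highest weight vector of weight $\mu=(r_i^2)$. It is odd in each column and antisymmetric within each group. Columns in different groups have different degrees, so its antisymmetrization over all columns is nonzero. Now apply (b). ∎

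### 4.3 Packing Polynomials into a Small Stencil

**Lemma 3.** *Let $M=\lfloor\sqrt D\rfloor\ge2$. If $m=1$, or if $n$ is sufficiently large in terms of $m$, then $P_D\oplus P_{D-1}\le F_{2M+1}$.*

*Proof.* Let $(\alpha,\beta)$ occur in $P_D$, and put $a=|\alpha|$ and $p=\alpha_1$. By (2),
$$2\nu(\alpha)+2\nu(\beta)+|\beta|\le D\le M^2+2M.\tag{4}$$
Hence $\ell(\alpha)\le M+1$ and $\ell(\beta)\le M$, so $(\alpha,\beta)$ occurs in $F_{2M+1}$. Let $R$ be its multiplicity in $P_D\oplus P_{D-1}$ divided by its multiplicity in $F_{2M+1}$. We must show $R\le1$.

*A general estimate.* Fix $0<x<1$. The function $hx^{h/2}/(1-x^h)$ decreases in $h$. Use this to replace each hook length in (2) by its arm length plus one. The leg lengths sum to $\nu(\gamma)$, so for $\ell(\gamma)\le L$,
$$\frac{s_\gamma(x)}{s_\gamma[L]}\le\prod_{(i,j)\in\gamma}\frac{j\,x^{(i-1)/2}}{(1-x^j)(L+j-i)}.$$
Denote the factor with $L=M$ by $\varphi(i,j)$. Let $\Phi$ be the product of $\varphi$ over the diagrams of $\beta$ and $(\alpha_2,\alpha_3,\dots)$. Then
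$$\frac{s_\alpha(x)s_\beta(x)}{s_\alpha[M+1]s_\beta[M]}\le\frac{x^{(a-p)/2}\,\Phi}{(x)_p\binom{p+M}M}.\tag{5}$$
The multiplicity in $P_D\oplus P_{D-1}$ is at most $2x^{-(D-|\beta|)/2}s_\alpha(x)s_\beta(x)$. Thus
$$R\le\frac{2x^{-(D-n+p)/2}\,\Phi}{(x)_p\binom{p+M}M}.\tag{6}$$

All $\varphi(i,j)$ with $i\le M$ are at most $1$, provided that
$$1-x\ge\max\{1/M,\ x^{(M-1)/2}\}.\tag{7}$$
Indeed, $\log\varphi$ is convex in $i$. The case $i=M$ is immediate, and the case $i=1$ follows from $j/(1-x^j)\le j-1+1/(1-x)$.

We will also use the following bounds for $x=e^{-t}$:
$$1/(1-x)\le1+1/t,\qquad1/(x)_\infty\le e^{\pi^2/(6t)}.\tag{8}$$

*Large $n$.* Put $\varepsilon=1/(8m^2)$ and $x=(\varepsilon M)^{-2/(M-1)}$. Then $1/t=o(M)$, so (7) holds and $1/(x)_\infty=e^{o(M)}$. For $M\ge7$ we have $M^2+2M\le(M-1)(M+\frac72)$, so the power of $x$ in (6) is at most $(\varepsilon M)^{M+7/2}$.

By (4), at least $n/2$ cells lie in the first $m$ rows of $\alpha$ and $\beta$. Hence $\max(\alpha_1,\beta_1)\ge n/(4m)\ge M^2/(4m^2)$. The first row of $\beta$ contributes $1/\big((x)_{\beta_1}\binom{\beta_1+M-1}{M-1}\big)$ to $\Phi$. Whichever first row is long, (6) gives
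$$R\le e^{o(M)}(4m^2\varepsilon)^M=e^{o(M)}2^{-M}\le1.$$

*The case $m=1$.* Now $D=n$. If $a=0$, the multiplicity in $P_n\oplus P_{n-1}$ is $1$, and we are done. So let $1\le p\le M^2+2M$.

The multiplicity is $N(\lfloor a/2\rfloor)+N(\lfloor(a-1)/2\rfloor)$, where $N(\sigma)$ sums the coefficients of $s_\alpha(x)s_\beta(x)$ through degree $\sigma$. The coefficients of $1/(x)_a$ through degree $\sigma$ sum to at most $2^\sigma$, and $(x)_as_\alpha(x)s_\beta(x)$ has nonnegative coefficients. Therefore $N(\sigma)\le2^\sigma(x)_as_\alpha(x)s_\beta(x)$ at $x=1/2$. Since $(x)_a\le(x)_p$, (5) gives
$$R\le\Phi\,b(p),\qquad b(p)=\tfrac32\cdot2^{p/2}\Big/\binom{p+M}M.$$

The function $b$ is log-convex and $b(1)\le1/\sqrt2$. At $p=M^2+2M$ we have:

| $M$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lceil\frac32\cdot2^{p/2}\rceil$ | 24 | 272 | 6144 | 278046 | 25165824 |
| $\binom{p+M}M$ | 45 | 816 | 20475 | 658008 | 25827165 |

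For $M\ge3$, (7) holds at $x=1/2$. This settles $3\le M\le6$. It also settles $p\le2M$ for all $M\ge7$, because $b(2M)\le\frac32(\frac23)^M$.

For $M=2$, the only factor exceeding $1$ is $\varphi(2,1)=\sqrt2$. It occurs at most once in $\Phi$, since otherwise the left side of (4) is at least $10$. As $b\le1/\sqrt2$ on $[1,8]$, again $R\le1$.

Finally, let $M\ge7$ and $p\ge2M$. Take $x=(M/2)^{-2/(M-1)}$, so that $1/t\le0.4(M-1)$. By (8), condition (7) holds and $1/(x)_\infty\le2^{M-1}$. Also, $\binom{p+M}M\ge p^M/M!\ge2^{M-1}(p/M)^M$. Hence (6) gives
$$R\le2(M/2)^{p/(M-1)}(M/p)^M.$$
The right side is log-convex in $p$. At both $p=2M$ and $p=M^2+2M$, it is at most $2^{-M}(M/2)^{7/2}<1$. ∎

### 4.4 The Exact Overflow

**Theorem 2.** *If $m=1$, or if $n$ is sufficiently large in terms of $m$, then*
$$K(n,2m+1)=2\lfloor\sqrt{mn}\rfloor+1,$$
*and this size is attained by an accurate steering.*

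*Proof.* Put $r=\lfloor\sqrt D\rfloor$.

*Upper bound.* If $r=1$, use Theorem 1. Otherwise $2r\le D$, so $U=P_D\oplus P_{D-1}$ contains $P_{2r}$. Applying (1) to the degrees above $D$ gives $W+P_{2r}\le U$. Lemmas 3 and 1 now apply.

*Lower bound.* Suppose that a steering $E$ has $M<r$. No constituent $U_\lambda$ of $E$ has an $r$-alternating vector. We have $n\ge3r-2$, both for large $n$ and for $m=1$, where $n\ge r^2$. By Lemma 2, every constituent satisfies
$$\ell(\lambda)\le\sum_i\lfloor\sqrt{\lambda_i}\rfloor<r.\tag{9}$$
We will use that $j\mapsto\lfloor\sqrt j\rfloor$ is subadditive on the nonnegative integers.

For $m=1$, the filter $z_1\cdots z_n$ has a nonzero projection to some $U_\lambda$. A tensor that is odd in all $n$ coordinates has order at least $n$. So $|\lambda|\ge n$, which contradicts (9).

Now fix $m$ and let $n$ be large. We first bound $\tau=|\lambda|-\lambda_1$ for any constituent. Put $e=\lceil\sqrt r\rceil$. In two variables, there are $r'=e(e+1)\ge r$ monomials of odd degree less than $2e$. Evaluate them on the columns of a $2\times r'$ matrix and take the determinant. The result is $r'$-alternating and $SL_2$-invariant, so it lies in $\mathbb S_{(t,t)}(\mathbb C^{r'})$ with $t=O(r^{3/2})$. Since $n\ge r'+2r$, Lemma 2(b) forces $\lambda_2<t$. By (9),
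$$\tau\le\sqrt{\lambda_2}\sum_{i\ge2}\sqrt{\lambda_i}\le2r\sqrt t=o(n).$$

Next, divide the coordinates into blocks of sizes $m$ and $m+1$. Take $\det(z_j^{2i-1})$ on each block of size $m$, and $\det(z_j^{2i-2})$ on each block of size $m+1$. Their product lies in $W$. Choose a constituent $U_\lambda$ to which it projects nontrivially, and realize the projection as a polynomial in a matrix.

Consider one monomial of this polynomial. Within a block, its columns have distinct exponent vectors, by antisymmetry. Their degrees are odd in a block of size $m$ and even in a block of size $m+1$. A block that uses only the first row therefore has degree at least $m$ times its size. At most $\tau$ blocks use another row. Thus $\lambda_1\ge D-m(m+1)\tau$. Since $\tau=o(n)$,
$$\sqrt{\lambda_1}\ge\sqrt D-\frac{m(m+1)\tau}{\sqrt D}\ge\sqrt D-\lfloor\sqrt\tau\rfloor.$$
So $\sum_i\lfloor\sqrt{\lambda_i}\rfloor\ge\lfloor\sqrt{\lambda_1}\rfloor+\lfloor\sqrt\tau\rfloor\ge r$, which contradicts (9). ∎

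## 5 Steering without Overflow

We now let $k$ grow with $n$. All implied constants in this section are absolute.

### 5.1 Exponential Size Is Necessary

**Theorem 3.** *There is $c>0$ such that $K(n,k)=k$ implies $k\ge c\cdot1.05^n$.*

*Proof.* We may assume $n\ge4$. Write $\overline{\rm tr}$ for the trace divided by the dimension. On $F_k$, it equals $1/k$ at a reflection and $1/k^2$ at a quarter-turn in a coordinate plane. We show that these two values are nearly incompatible.

Let $\rho$ be an irreducible orthogonal representation of $O(n)$ that is nontrivial on $SO(n)$. For a unit vector $u$, put $J_u=\rho(I-2uu^\top)$. Expand $u\mapsto J_u$ in spherical harmonics. Let $a_j$ be the squared norm of its degree $j$ part, for the inner product $\mathbb E_u\overline{\rm tr}(X_u^\top Y_u)$. By equivariance,
$$\overline{\rm tr}(J_uJ_v)=\sum_ja_jG_j(u\cdot v),\qquad\sum_ja_j=1,\qquad a_0=(\overline{\rm tr}J_u)^2.\tag{10}$$
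Here $G_j$ is the Gegenbauer polynomial of the sphere, normalized by $G_j(1)=1$. When $u\cdot v=x_0:=1/\sqrt2$, the product of the two reflections is a quarter-turn.

*The second harmonic.* Put $X_{uv}=d\rho(uv^\top-vu^\top)$ and $Q_u=-\sum_iX_{ue_i}^2$. The Casimir operator $-\sum_{i<j}X_{e_ie_j}^2$ is a scalar $\kappa>0$. We have $0\preceq Q_u\preceq\kappa I$ and $\overline{\rm tr}\,Q_u=2\kappa/n$. Moreover, $Q_u-(2\kappa/n)I$ is a spherical harmonic of degree two.

For $v\perp u$, the matrix $(I-2uu^\top)\exp(\theta(uv^\top-vu^\top))$ is a reflection for every $\theta$. Differentiating its character twice gives $\overline{\rm tr}(J_uX_{uv}^2)=0$. Hence $\overline{\rm tr}(J_uQ_u)=0$. Averaging over $u$ and applying Cauchy–Schwarz, we get
$$a_0\Big(\frac{2\kappa}n\Big)^2\le a_2\Big(\frac{2\kappa^2}n-\frac{4\kappa^2}{n^2}\Big).$$
Thus $a_2\ge2a_0/(n-2)$. Since $G_2(x_0)=(n-2)/(2n-2)$, we have $a_2G_2(x_0)\ge a_0/n$.

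*The other harmonics.* Put $\gamma=(\sqrt2-1)/2$. The recurrence
$$(j+n-2)G_{j+1}(x)=(2j+n-2)xG_j(x)-jG_{j-1}(x)$$
shows by induction that $G_{j+1}(x_0)\ge(\sqrt2-1)G_j(x_0)>0$ for $j\le\gamma(n-2)$.

For larger $j$, we use Theorem 1 of Erdélyi et al. (1994). It states that for $\alpha\ge-\frac12$, the orthonormal polynomials for the weight $(1-x^2)^\alpha$ on $[-1,1]$ satisfy
$$(1-x^2)^{\alpha+1/2}p_j(x)^2\le2e(2+\sqrt2|\alpha|)/\pi.$$
With $\alpha=(n-3)/2$, this gives $G_j(x_0)^2\le O(n)2^{n/2}/d_j$, where $d_j\ge\binom{j+n-2}j$ is the dimension of the harmonics of degree $j$. Since $(1+\gamma)^{1+\gamma}\gamma^{-\gamma}/\sqrt2>1.229$, Stirling's formula yields
$$\varepsilon_n:=\sup_{j>\gamma(n-2)}|G_j(x_0)|=O(1.229^{-n/2}).$$

By (10), the value of $\overline{\rm tr}$ at a quarter-turn is therefore at least $(1+1/n)a_0-\varepsilon_n$. For an irreducible that is trivial on $SO(n)$, the value is $(1+1/n)a_0-1/n$.

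*Averaging.* Average over the constituents of a steering of size $k$, weighted by dimension. By Jensen's inequality, the average of $a_0$ is at least $k^{-2}$. Hence
$$k^{-2}\le\eta+n\varepsilon_n,$$
where $\eta k^n$ is the dimension of the $SO(n)$-fixed subspace. The group $B_n\cap SO(n)$ has at most $2\binom{n+m}n$ orbits on the grid, so
$$\eta\le2\prod_{i=1}^n\frac{m+i}{ik}\le2\prod_{i=1}^n\frac{1+i}{3i}=2(n+1)3^{-n}.$$
The claim follows because $1.05^4<1.229$. ∎

### 5.2 Exponential Size Is Sufficient

A *class polynomial* is a finite real combination $v=\sum_\lambda v_\lambda\chi_\lambda$ of irreducible characters of $O(n)$. Its *degree* is the largest $|\lambda|$ that occurs. We write $v\succeq0$ if all $v_\lambda\ge0$, and we put $v^\sharp=\sum|v_\lambda|\chi_\lambda$ and $\|v\|=v^\sharp(I)$. Under products, the degree is subadditive and the norm is submultiplicative.

For $g\in B_n$, let $\mathrm{mv}(g)=\#\{i:ge_i\ne e_i\}$ and
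$$s(g)=\min\{\mathrm{mv}(g),\,1+\mathrm{mv}(-g)\}.$$
Let $\mathcal R\subset B_n$ represent the nonidentity $O(n)$-conjugacy classes that meet $B_n$. There are at most $3^j$ signed cycle types on $j$ coordinates. So at most $3^s+3^{s-1}\le4^s$ elements of $\mathcal R$ have $s(g)=s$.

**Lemma 4.** *For each $g\in B_n$, there is a class polynomial $\delta_g$ that agrees on $B_n$ with the indicator of the $O(n)$-class of $g$. It has degree at most $3n^2$ and norm $e^{O(n(1+s(g)))}$. The coefficients of all $\delta_g$ have a common denominator $\Delta=e^{O(n^2)}$.*

*Proof.* For $d\le2n$, the function $\operatorname{tr}A^d=\sum_i(-1)^{i-1}i\,\chi_{\Lambda^i}(A)\chi_{S^{d-i}}(A)$ has integer coefficients, degree at most $2n$ and norm $e^{O(n)}$.

The characteristic polynomial of $A\in B_n$ has the form $\prod_{j\le2n}(z^j-1)^{c_j}$ with $c_j\in\mathbb Z$. Thus $\operatorname{tr}A^d=\sum_{j\mid d}jc_j$, and each primitive $d$-th root of unity is an eigenvalue of multiplicity $X_d(A)=\sum_{d\mid j}c_j$. Möbius inversion expresses $X_d$ as a class polynomial of degree at most $2n$ and norm $e^{O(n)}$. Its denominators divide $L=\operatorname{lcm}(1,\dots,2n)=e^{O(n)}$. Put
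$$\delta_g(A)=\prod_{\substack{-n\le a\le n\\a\ne\operatorname{tr}g}}\frac{\operatorname{tr}A-a}{\operatorname{tr}g-a}\ \prod_{d=2}^{2n}\binom{X_d(A)}{X_d(g)}.$$

Suppose that $A\in B_n$ and $\delta_g(A)\ne0$. Then $A$ has the same trace as $g$, and it has every eigenvalue of $g$ other than $1$ with at least the same multiplicity. Its remaining eigenvalues must all be $1$. So $A$ is conjugate to $g$ in $O(n)$, and $\delta_g(A)=1$.

The first product has norm at most $(2n)^{2n}/(n!)^2=e^{O(n)}$. The second has at most $\mathrm{mv}(g)$ linear factors. If $s(g)<\mathrm{mv}(g)$, we use $\delta_{-g}(-A)$ instead. In all cases $\Delta=(2n)!\,n!\,L^n$ works. ∎

**Lemma 5.** *There is an absolute integer $T\ge1$ with the following property. Let $\psi:B_n\to\mathbb R$ be constant on $O(n)$-classes, with $|\psi(g)|\le e^{-Tns(g)/2}\psi(I)$ for $g\in\mathcal R$. Then $\psi$ is the restriction of some $v\succeq0$ of degree at most $(T+3)n^2$.*

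*Proof.* Put
$$\omega(A)=\Big(\frac{n+\operatorname{tr}A}{2n}\Big)^{Tn^2},\qquad u_g=\sum_\lambda\omega_\lambda\frac{\chi_\lambda(g)}{\chi_\lambda(I)}\chi_\lambda.$$
Then $\omega\pm u_g\succeq0$. For $g\in\mathcal R$ and $s=s(g)$, we have $n-\operatorname{tr}g\ge s$, so $0\le\omega(g)\le e^{-Tns/2}$.

We first bound $u_g(g)$ from below. Let $A,A'$ be independent uniform conjugates of $g$. By Schur's lemma,
$$u_g(g)=\mathbb E\,\omega(A^{-1}A')=\mathbb E\Big(1-\frac{\|A-A'\|_F^2}{4n}\Big)^{Tn^2}.$$
For a fixed sign and a fixed $g_0\in O(s)$, we can write $\pm A=I+Y(g_0-I)Y^\top$, where $Y$ is a random $n\times s$ matrix with orthonormal columns. With $Y'$ defined likewise, $\|A-A'\|_F\le4\|Y-Y'\|_F$.

The ball of radius $\sqrt s$ in $\mathbb R^{ns}$ is covered by at most $(17\sqrt T)^{ns}$ balls of radius $\frac18\sqrt{s/T}$. Hence $\|A-A'\|_F^2\le s/T$ with probability at least $(17\sqrt T)^{-ns}$. On this event, the integrand is at least $e^{-ns/2}$. Therefore $u_g(g)\ge(29\sqrt T)^{-ns}$.

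Now let $f(v)=f_Iv(I)+\sum_{g\in\mathcal R}f_gv(g)$ be nonnegative on all $v\succeq0$ of degree at most $(T+3)n^2$. By Farkas' lemma, it suffices to prove $f(\psi)\ge0$. Put $Z=f_I+\sum_g|f_g|\omega(g)$. We have
$$2(\omega\delta_g^\sharp\pm u_g\delta_g)=(\omega+u_g)(\delta_g^\sharp\pm\delta_g)+(\omega-u_g)(\delta_g^\sharp\mp\delta_g)\succeq0.$$
It follows that
$$|f_g|u_g(g)=|f(u_g\delta_g)|\le f(\omega\delta_g^\sharp)\le\|\delta_g\|Z.$$
Thus $Z\ge0$ and $|f_g|\le(C_1\sqrt T)^{ns(g)}Z$, where $C_1$ does not depend on $T$. Choose $T$ with $e^{T/2}\ge12C_1\sqrt T$. Then
$$\sum_{g\in\mathcal R}|f_g|e^{-Tns(g)/2}\le Z\sum_{s\ge1}4^s12^{-s}=Z/2.$$
This gives first $f_I\ge Z/2$, and then $f(\psi)\ge\psi(I)(f_I-Z/2)\ge0$. ∎

**Theorem 4.** *There is $C$ such that, for every odd $k\ge C^n$, the space $F_k$ has an accurate steering of size $k$.*

*Proof.* Put $\psi=\chi_{F_k}-\chi_{P_{k-1}}$ on $B_n$. By Lemma 1, it suffices to write $\psi$ as a combination of the $\chi_\lambda$ with nonnegative integer coefficients.

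*The size of $\psi$.* We have $\dim P_{k-1}=\prod_{i=1}^n(k-1+i)/i\le\frac23k^n$, so $\psi(I)\ge k^n/3$.

Let $g$ have $a$ positive $1$-cycles, $b$ negative $1$-cycles and $c$ longer cycles, and put $s=s(g)$. Then $\max(a,b-1)=n-s$ and $c\le s/2$. Counting fixed grid points gives $\chi_{F_k}(g)\le k^{a+c}\le k^{n-s/2}$.

The value $\chi_{P_{k-1}}(g)$ is the coefficient of $q^{k-1}$ in $1/((1-q)\det(I-qg))$. After pairing factors $1-q$ with $1+q$, the denominator has $\max(a+1,b)+c\le n-s/2+1$ factors of the form $1\pm q^j$. The coefficient is thus at most $k^{n-s/2}$ in absolute value. Altogether, $|\psi(g)|\le2k^{n-s/2}$.

*An integer solution.* Let $\mathcal L$ be the set of admissible partitions of size at most $(T+3)n^2$. On $B_n$, the polynomial $\det(I-qg)$ divides $\prod_{i=1}^n(1-q^{2i})$. The quotient is the graded character of the coinvariant algebra and has degree $n^2$.

Since $\sum_d\chi_{S^d}(g)q^d=1/\det(I-qg)$, every $\chi_{S^d}$ is therefore, on $B_n$, an integer combination of those with $d\le n^2$. Together with (3), this gives $\psi=\sum_{\mathcal L}y_\lambda\chi_\lambda$ with $y_\lambda\in\mathbb Z$.

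*A positive solution.* Put $\sigma=\sum_{\mathcal L}\chi_\lambda$. The matrix entries of the $U_\lambda$, $\lambda\in\mathcal L$, are linearly independent polynomials of degree at most $(T+3)n^2$ in $n^2$ variables. Hence $\sigma(I)=e^{O(n^2)}$, and
$$H:=\Delta\,\sigma(I)\sum_{g\in\mathcal R\cup\{I\}}\|\delta_g\|=e^{O(n^2)}.$$
For $C$ large, $H\sigma(I)\le k^{n/2}$. Then $\psi'=\psi-H\sigma$ satisfies $\psi'(I)\ge k^n/4$ and $|\psi'(g)|\le3k^{n-s(g)/2}$. Increasing $C$ if necessary, we may apply Lemma 5 to $\psi'$. Thus $\psi=\sum_{\mathcal L}x_\lambda\chi_\lambda$ on $B_n$, with real $x_\lambda\ge H$.

*Rounding.* Choose integers $z_\lambda\in[x_\lambda,x_\lambda+\Delta)$ with $z_\lambda\equiv y_\lambda\pmod\Delta$. On $B_n$, the error $\xi=\psi-\sum z_\lambda\chi_\lambda$ takes values in $\Delta\mathbb Z$, and $|\xi|\le\Delta\sigma(I)$. The class polynomial
$$\sum_{\lambda\in\mathcal L}z_\lambda\chi_\lambda+\sum_{g\in\mathcal R\cup\{I\}}\xi(g)\delta_g$$
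restricts to $\psi$ and has integer coefficients. These are nonnegative by the choice of $H$. ∎

## 6 Examples

**Planar Filters.** Take the nine $3\times3$ filters of Shen et al. (2020), with $h=1$. Every filter has a unique expression
$$w=a\,\tilde u_0+b\cdot(\tilde u_x,\tilde u_y)+\sum_{i,j\in\{x,y\}}Q_{ij}\tilde u_{ij}+b'\cdot(\tilde u_{xyy},\tilde u_{xxy})+a'\,\tilde u_{xxyy}$$
with $Q$ symmetric. An accurate steering of size $3$ is
$$(a,b,Q,b',a')\mapsto(a,\,Ab,\,AQA^\top,\,Ab',\,a').$$
It agrees with PDO-eConvs on operators of order at most two. The three higher derivatives are no longer rotated as differential operators, which is the cost of staying within nine pixels.

**Higher Dimensions.** A $3\times3\times3$ filter can be steered in place as four scalars, two vectors, two harmonics of degree two and one harmonic of degree three. For side $3$, overflow first becomes unavoidable in dimension four.

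| Dimension $n$ | 2 | 3 | 4 | 8 | 9 | 16 |
|---|---|---|---|---|---|---|
| Side used by the PDO construction | 5 | 7 | 9 | 17 | 19 | 33 |
| Least possible side | 3 | 3 | 5 | 5 | 7 | 9 |

## 7 Conclusion

Under exact steering, a filter of radius $m$ needs a stencil of radius $\lfloor\sqrt{mn}\rfloor$, in every dimension when $m=1$ and in all large dimensions otherwise. The geometric prediction $m\sqrt n$ is thus right for $m=1$ and too large by a factor $\sqrt m$ for larger filters. The overflow disappears only when the filter side is exponential in the dimension.

These results concern the full group $O(n)$, and they make no claim about the performance of trained networks. The exact exponential rate remains open, as does the value of $K(n,k)$ between the two regimes.
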